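\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{STEP-#1:} \emph{#2}}

\begin{document}

\title[Overshoot and critical growth]{Overshoot and Critical Growth in the Approximate Controllability of Neutral Integro-Differential Hemivariational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
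\keywords{Approximate controllability, hemivariational inequalities, nonlocal conditions, resolvent family, null controllability}

\begin{abstract}
We study neutral integro-differential hemivariational inequalities with a nonlocal initial inclusion and a compact analytic resolvent family in a separable reflexive Banach space. Jindal, Arora and Mohan obtained approximate controllability for a sublinear subdifferential and a bounded nonlocal term under a uniform bound (R) on the Gramians. We replace (R) by conditions on the overshoot, the least supremum norm of a linear trajectory that ends near a given target. Bounded overshoot, which follows from their hypotheses, permits small linear growth in both nonlinear terms. For unbounded overshoot we estimate from both sides the critical exponent $\theta_*\le1$ below which growth $\|q\|^\theta$ in both terms always preserves approximate controllability. For scalar kernels with memory in the principal part, the two estimates agree at all but countably many final times. For analytic semigroups of angle $\pi/2$, we give a necessary and sufficient condition for $\theta_*=1$ at all times; it holds if the linear system is null controllable in every time. For the heat equation controlled from a nonempty, nondense open subset, (R) fails and yet $\theta_*=1$, whereas nondegenerate scalar memory gives $\theta_*=0$ at all but countably many times.
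\end{abstract}
\maketitle

\section{Introduction}

\subsection{Literature survey}
Hemivariational inequalities describe nonsmooth and nonmonotone laws through Clarke's subdifferential \cite{Clarke,MOS}. A basic question in their control is whether the nonlinear system inherits approximate controllability from its linear part. For compact evolutions and bounded nonlinearities it does; see Mahmudov \cite{Mah} for equations, and Kumbhakar, Deeksha and Pandey \cite{KDP} for fractional hemivariational inequalities in Banach spaces.

Unbounded nonlinearities are harder, because the controlled trajectories may become large as the terminal error decreases. Seidman \cite{Seid} and Naito and Seidman \cite{NS} reduced the problem to families of affine perturbations. The idea of weighing the growth of the nonlinearity against the cost of linear control belongs to this line of work. Pinaud and Henr\'iquez \cite{PH} kept the trajectories bounded by means of a Gramian condition, recalled below as (R); bounded trajectories are also the tool of their finite-dimensional paper \cite{HP}. The result closest to ours is that of Jindal, Arora and Mohan \cite[Theorem 4.7]{JAM} on neutral integro-differential hemivariational inequalities. They assume (R), approximate controllability of the linear system, a uniformly convex dual, a sublinear subdifferential and a bounded nonlocal term.

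For the heat equation with interior control, Fabre, Puel and Zuazua \cite{FPZ} treated pointwise Lipschitz nonlinearities by unique continuation. That tool is not available for general terms which are nonlocal in space, and results for such terms restrict the kernel \cite{FLZ,BH}. With memory, linear approximate controllability typically survives while null controllability is lost \cite{GI,HaP}.

\subsection{The model problem}
Let $\V$ be a real separable reflexive Banach space, $\U$ a Banach space, $B\in\mathcal L(\U,\V)$, $H\in\mathcal L(\V^*,\V)$ and $I=[0,a]$. Writing $*$ for convolution on $[0,t]$, we consider, for $u\in \mathrm L^2(I,\U)$,
\begin{equation}\label{HV}
\begin{cases}
\big\langle-\frac{d}{dt}(q+N*q)+\A q+G*q+Bu,\,v^*\big\rangle+\F^0(t,q(t);H^*v^*)\ge0,\quad v^*\in\V^*,\\
q(0)\in q_0+h(q).
\end{cases}
\end{equation}
The standing assumptions (A1)--(A3), (F1) and (H) are given in Section \ref{sec2}. They provide a compact analytic resolvent family $\R$, and they are all among the hypotheses of \cite[Theorem 4.7]{JAM}. Put
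\[
Lu(t)=\int_0^t\R(t-s)Bu(s)\,ds.
\]
If $\U$ is a Hilbert space, let $R(t)=\int_0^t\R(t-s)BB^*\R(a-s)^*ds$. The Gramian condition reads
\begin{itemize}
\item[(R)] $\|R(t)y^*\|\le C_0\|R(a)y^*\|$ for all $t\in I$ and $y^*\in\V^*$.
\end{itemize}

We work instead with the \emph{overshoot}
\[
K_a(x,\eps)=\inf\Big\{\max_{0\le t\le a}\|Lu(t)\|:\ \|Lu(a)-x\|<\eps\Big\},\qquad \inf\emptyset=\infty .
\]
With $\|x\|_1=\|x\|+\|\A x\|$, set
\begin{gather*}
\mathcal K(a)=\sup_{\eps>0,\ \|x\|\le1}K_a(x,\eps),\qquad
K_0(a,\eps)=\sup_{\|x\|\le1}K_a(\R(a)x,\eps),\qquad
K_1(a,\eps)=\sup_{\|x\|_1\le1}K_a(x,\eps),\\
\sigma_i(a)=\liminf_{\eps\to0^+}\frac{\log^+K_i(a,\eps)}{\log(1/\eps)}\in[0,\infty],\qquad i=0,1.
\end{gather*}
These quantities depend only on the linear system. For $0<\theta<1$, consider the growth condition
\begin{itemize}
\item[(P$_\theta$)] there are $\gamma\in \mathrm L^1(I,\mathbb R^+)$ and $c\ge0$ such that $\|\partial\F(t,x)\|\le\gamma(t)+c\|x\|^\theta$ and $\|h(q)\|\le c(1+\|q\|_\infty^\theta)$ for a.e.\ $t$ and all $x$, $q$.
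\end{itemize}
The norm of a set means the supremum of the norms of its elements. The \emph{critical exponent} $\theta_*(a)$ is the supremum of those $\theta\in(0,1)$ for which \eqref{HV} is approximately controllable on $[0,a]$ for all $H,\F,h$ satisfying (F1), (H) and (P$_\theta$). It is $0$ if there is no such $\theta$. Under the standing assumptions we prove the following.
\begin{enumerate}
\item If $\mathcal K(a)<\infty$, then approximate controllability holds whenever $\partial\F$ and $h$ have sufficiently small linear growth (Theorem \ref{T1}). This contains \cite[Theorem 4.7]{JAM}.
\item In all cases (Theorem \ref{T2}),
\[
\frac1{1+\sigma_1(a)}\le\theta_*(a)\le\frac1{1+\sigma_0(a)}.
\]
\item If the kernels are scalar in the sense of (K) in Section \ref{sec4}, and the memory involves $\A$, then both inequalities are equalities for all but countably many $a$ (Theorem \ref{T3}).
\item If $\R$ is an analytic semigroup of angle $\pi/2$, then $\theta_*(a)=1$ for every $a$ if and only if $\sigma_0(a)=0$ for every $a$. Null controllability of the linear system in every time is sufficient (Theorem \ref{T4} and Corollary \ref{C}).
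\end{enumerate}
In each positive result, finitely many linear functionals of the target can also be matched exactly.

\subsection{Novelties, difficulties and approaches}
\begin{itemize}
\item[(1)] We use no formula for the control. Controls for frozen nonlinear terms are joined by a partition of unity, as in Browder \cite{Bro}, and the fixed point is sought among selections, as in \cite{KDP,JAM}. No duality mapping appears.
\item[(2)] Condition (R) excludes the heat equation with localized control, for which even $\sigma_1(a)=\infty$. To reach this case we let the trajectory have size $e^{\nu(a-t)^2}$ with $\nu$ large. A change of the initial datum absorbs the forcing, and a control near $t=0$ reproduces that change. The key estimate is Lemma \ref{green}. It uses a smoothed Lyapunov--Perron splitting and a Gaussian weight of the kind familiar from backward uniqueness \cite{LP}.
\item[(3)] The upper bound for $\theta_*$ comes from a counterexample built for each given linear system. It uses an unbounded nonlocal term, and we do not claim this bound for the smaller class in which $h$ is bounded.
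\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec2} fixes the setting. Section \ref{sec3} constructs mild solutions that end near a target. The four results above are proved in Section \ref{sec4} and applied to heat equations in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
We write $\mathscr D_1$ for $\mathscr D(\A)$ with the norm $\|\cdot\|_1$, and we complexify $\V$ in spectral arguments. The constant $C$ may change from line to line.

\subsection{Resolvent family}
We assume throughout:
\begin{itemize}
\item[(A1)] $\A$ is densely defined and $\|(\lambda-\A)^{-1}\|\le M_0/|\lambda|$ on a sector $\Lambda=\{\lambda\ne0:|\arg\lambda|<\vartheta_0\}$ with $\pi/2<\vartheta_0<\pi$.
\item[(A2)] The Laplace transforms $\widehat N$ and $\widehat G$ extend holomorphically to $\Lambda$, with values in $\mathcal L(\V)$ and $\mathcal L(\mathscr D_1,\V)$ respectively, and tend to $0$ in norm as $|\lambda|\to\infty$.
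\end{itemize}
Thus $\A$ generates a bounded analytic semigroup $\Sg$, and
\begin{equation}\label{Sest}
\|\Sg(\delta)x\|_1\le C\delta^{-1}\|x\|,\qquad\|x-\Sg(\delta)x\|\le C\delta\|x\|_1,\qquad0<\delta\le1.
\end{equation}

Fix $\vartheta\in(\pi/2,\vartheta_0)$ and put $\Lambda_r=\{|\lambda|\ge r,\ |\arg\lambda|\le\vartheta\}$ with $r$ large. If $\varphi$ is holomorphic near $\Lambda_r$ and polynomially bounded, its inverse transform
\[
\varphi^\vee(t)=\frac1{2\pi i}\int_{\partial\Lambda_r}e^{\lambda t}\varphi(\lambda)\,d\lambda
\]
is real analytic for $t>0$. Moving the contour to radius $\max\{r,1/t\}$ gives, for $s\ge0$,
\begin{equation}\label{inv}
\|\varphi^\vee(t)\|\le C\,t^{s-1}\sup_{\Lambda_r}|\lambda|^s\|\varphi(\lambda)\|,\qquad0<t\le a.
\end{equation}
If this supremum is finite for some $s>0$, then $\varphi$ is the Laplace transform of $\varphi^\vee$. If $\varphi=o(1/|\lambda|)$, then $\varphi^\vee(0^+)=0$.

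By a Neumann series, for large $r$ the operator
\[
\mathcal F(\lambda)=(\lambda+\lambda\widehat N-\A-\widehat G)^{-1}=(\lambda-\A)^{-1}\big[1+(\lambda\widehat N-\widehat G)(\lambda-\A)^{-1}\big]^{-1}
\]
exists on $\Lambda_r$, and $|\lambda|\|\mathcal F(\lambda)\|+\|\mathcal F(\lambda)\|_{\mathcal L(\V,\mathscr D_1)}\le C$. As in \cite{DHH,JAM}, the resolvent family is $\R=\mathcal F^\vee$, with $\R(0)=1$. By \eqref{inv},
\begin{equation}\label{Rest}
\|\R(t)\|\le M,\qquad\|\R(t)\|_{\mathcal L(\V,\mathscr D_1)}\le C/t,\qquad0<t\le a,
\end{equation}
where $M=\sup_I\|\R(t)\|$. The family is strongly continuous at $0$, since $\lambda\mathcal F x-x=\mathcal F(\A x+\widehat Gx-\lambda\widehat Nx)\to0$ as $|\lambda|\to\infty$ for $x\in\mathscr D_1$. We also assume:
\begin{itemize}
\item[(A3)] $\R(t)$ is compact for $t>0$.
\end{itemize}
This holds if and only if $\A$ has compact resolvent. One implication follows from \eqref{Rest}, and the other from taking the Laplace transform of $\R$.

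\subsection{Multivalued maps}
We denote Clarke's directional derivative and subdifferential in the second variable by $\F^0$ and $\partial\F$. The nonlinear terms always satisfy:
\begin{itemize}
\item[(F1)] $\F:I\times\V\to\mathbb R$ is measurable in $t$ and, for a.e.\ $t$, locally Lipschitz in $x$.
\item[(H)] $h:\mathrm C(I,\V)\multimap\V$ has nonempty convex values and a closed graph, and it maps bounded sets into relatively compact sets.
\end{itemize}

\begin{theorem}[\cite{Gli}]\label{KFG}
A multimap with closed graph and nonempty convex values from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{theorem}

For $\gamma\in \mathrm L^1(I,\mathbb R^+)$, give $Q_\gamma=\{f\in \mathrm L^1(I,\V^*):\|f(t)\|\le\gamma(t)\text{ a.e.}\}$ the weak topology. Put
\[
\Theta f(t)=\int_0^t\R(t-s)Hf(s)\,ds,\qquad S_{\partial\F}(q)=\{f\in \mathrm L^1(I,\V^*):f(t)\in\partial\F(t,q(t))\text{ a.e.}\}.
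\]
The next facts are standard; compare \cite[Lemma 5.3]{MOS}.

\begin{lemma}\label{sel}
\textup{(a)} The set $Q_\gamma$ is convex, compact and metrizable, and $\Theta:Q_\gamma\to \mathrm C(I,\V)$ is continuous.

\textup{(b)} Let $\mathcal T\subset \mathrm C(I,\V)$, and suppose that $\|\partial\F(t,q(t))\|\le\gamma(t)$ a.e.\ for each $q\in\mathcal T$. Then $S_{\partial\F}:\mathcal T\multimap Q_\gamma$ has nonempty convex values and a closed graph.
\end{lemma}

\begin{proof}
(a) The set $\{v:\|v(t)\|\le1\}$ is weakly compact and metrizable in the separable reflexive space $\mathrm L^2(\gamma\,dt,\V^*)$. The map $v\mapsto\gamma v$ carries it homeomorphically onto $Q_\gamma$.

Let $k_t(s)=\mathbf 1_{s<t}\R(t-s)H$. By dominated convergence, $t\mapsto k_t$ is continuous into the Bochner space $\mathrm L^1(\gamma\,ds)$ of functions whose values are compact operators. Hence $\Theta Q_\gamma$ is equicontinuous. If $f_n\to f$ in $Q_\gamma$, then $\int kf_n\to\int kf$ in norm for every simple $k$ in this space, and by density for $k=k_t$. Thus $\Theta f_n\to\Theta f$ uniformly.

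(b) For each $v$, the function $t\mapsto\F^0(t,q(t);v)$ is measurable, because the defining upper limit can be taken along a countable set. The graph of $t\mapsto\partial\F(t,q(t))$ is defined by the inequalities $\langle y^*,v\rangle\le\F^0(t,q(t);v)$, with $v$ in a countable dense set. Aumann's theorem therefore gives a measurable selection. Convexity is clear.

Let $q_n\to q$ in $\mathcal T$ and $f_n\to f$ in $Q_\gamma$, with $f_n\in S_{\partial\F}(q_n)$. Fatou's lemma and the upper semicontinuity of $\F^0(t,\cdot\,;v)$ give $\int_E\langle f,v\rangle\le\int_E\F^0(t,q(t);v)\,dt$ for all measurable $E$ and all $v$. So $f\in S_{\partial\F}(q)$.
\end{proof}

\subsection{Differential inclusion problem}
As in \cite{JAM}, we interpret \eqref{HV} through the inclusion
\begin{equation}\label{PC}
\tfrac{d}{dt}(q+N*q)\in\A q+G*q+H\partial\F(t,q(t))+Bu,\qquad q(0)\in q_0+h(q).
\end{equation}
Its classical solutions satisfy \eqref{HV}, because $\langle Hy^*,v^*\rangle\le\F^0(t,x;H^*v^*)$ for $y^*\in\partial\F(t,x)$. Write
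\[
\Gamma(z,f,u)=\R(\cdot)(q_0+z)+\Theta f+Lu.
\]

\begin{definition}
A \emph{mild solution} of \eqref{PC} is a function $q=\Gamma(z,f,u)$ with $z\in h(q)$ and $f\in S_{\partial\F}(q)$. The problem is \emph{approximately controllable} on $I$ if, for all $q_0,\tilde q\in\V$ and $\eps>0$, some control has a mild solution with $\|q(a)-\tilde q\|<\eps$. It is \emph{finite-approximately controllable} (compare \cite{Zua}) if, for any given finite-rank $\Pi\in\mathcal L(\V)$, one can also require $\Pi q(a)=\Pi\tilde q$.
\end{definition}

\section{Existence of Mild Solution}\label{sec3}
In this section we reduce the existence of mild solutions ending near a target to a linear problem with a state constraint.

\begin{definition}
A \emph{tube} is a triple $(\rho,\gamma,\Phi)$, with $\rho\in \mathrm C(I,(0,\infty))$, $\gamma\in \mathrm L^1(I,\mathbb R^+)$ and $\Phi\ge0$, such that
\begin{itemize}
\item for a.e.\ $t$, $\|\partial\F(t,x)\|\le\gamma(t)$ whenever $\|x\|\le\rho(t)$;
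\item $\|h(q)\|\le\Phi$ on $\mathcal T_\rho=\{q\in \mathrm C(I,\V):\|q(t)\|\le\rho(t)\text{ on }I\}$.
\end{itemize}
It is \emph{admissible} for $(q_0,\tilde q,\eps)$ if, for all $\|z\|\le\Phi$ and $f\in Q_\gamma$, there is a control $u$ for which $q=\Gamma(z,f,u)$ satisfies
\begin{equation}\label{adm}
\|q(t)\|<\rho(t)-1\quad(t\in I),\qquad\|q(a)-\tilde q\|<\eps.
\end{equation}
\end{definition}

\begin{theorem}\label{tube}
If every triple $(q_0,\tilde q,\eps)$ has an admissible tube, then \eqref{PC} is finite-approximately controllable on $I$.
\end{theorem}

\begin{proof}
\step{I}{The finite-rank constraint.}
Taking $q_0=z=0$ and $f=0$ in the hypothesis shows that the vectors $Lu(a)$ are dense in $\V$. Hence $u\mapsto\Pi Lu(a)$ maps onto the finite-dimensional space $\Pi\V$ and has a linear right inverse $\ell$. Let $C_\Pi$ be the norm of $L\ell\Pi:\V\to \mathrm C(I,\V)$. Given $q_0,\tilde q,\eps$, take a tube admissible for $(q_0,\tilde q,\eps')$, where $\eps'=\min\{\eps,1\}/(1+C_\Pi)$.

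\step{II}{A continuous choice of control.}
By (H), Mazur's theorem and Lemma \ref{sel}, the set $\mathcal M=\overline{\operatorname{co}}\,h(\mathcal T_\rho)\times Q_\gamma$ is compact, convex and metrizable. For fixed $u$, the set of $\xi=(z,f)\in\mathcal M$ for which $\Gamma(\xi,u)$ satisfies \eqref{adm} with $\eps'$ is open. Finitely many of these sets, belonging to controls $u_1,\dots,u_n$, cover $\mathcal M$. Take a subordinate partition of unity $(\alpha_i)$ and put $u^0_\xi=\sum_i\alpha_i(\xi)u_i$. By convexity, $\Gamma(\xi,u_\xi^0)$ satisfies \eqref{adm} with $\eps'$. Define
\[
u_\xi=u^0_\xi+\ell\Pi\big(\tilde q-\Gamma(\xi,u^0_\xi)(a)\big),\qquad q_\xi=\Gamma(\xi,u_\xi).
\]
The correction moves the trajectory by at most $C_\Pi\eps'<1$. Thus $\xi\mapsto q_\xi$ is continuous from $\mathcal M$ into $\mathcal T_\rho$, and it satisfies $\|q_\xi(a)-\tilde q\|<\eps$ and $\Pi q_\xi(a)=\Pi\tilde q$.

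\step{III}{The fixed point.}
By (H) and Lemma \ref{sel}(b), the multimap $\xi\mapsto h(q_\xi)\times S_{\partial\F}(q_\xi)$ sends $\mathcal M$ into itself, has nonempty convex values and has a closed graph. Theorem \ref{KFG} gives a fixed point $\xi$, and $q_\xi$ is a mild solution for the control $u_\xi$.
\end{proof}

\section{Approximate Controllability of Systems}\label{sec4}
We shall often use the scaling $K_a(cx,c\eps)=cK_a(x,\eps)$, valid for $c>0$.

\subsection{The overshoot is bounded}
\begin{lemma}\label{RK}
\textup{(a)} If $\U$ is a Hilbert space, the linear system is approximately controllable on $I$, and \textup{(R)} holds, then $\mathcal K(a)\le C_0$.

\textup{(b)} If $B$ has dense range, then $\mathcal K(a)\le1$.
\end{lemma}

\begin{proof}
(a) If $y^*$ annihilates $\operatorname{Im}R(a)$, then $\int_0^a\|B^*\R(a-s)^*y^*\|^2ds=0$. So $y^*$ annihilates every $Lu(a)$, and $y^*=0$. Thus $\operatorname{Im}R(a)$ is dense. The control $u=B^*\R(a-\cdot)^*y^*$ gives $Lu(t)=R(t)y^*$, so it reaches $x=R(a)y^*$ with $\|Lu\|_\infty\le C_0\|x\|$.

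(b) For $u=\delta^{-1}\mathbf 1_{[a-\delta,a]}v$, strong continuity gives $Lu(a)\to Bv$ and $\|Lu\|_\infty\to\|Bv\|$ as $\delta\to0$.
\end{proof}

\begin{theorem}\label{T1}
Let $\mathcal K=\mathcal K(a)<\infty$. For each $R>0$, suppose that $\|\partial\F(t,x)\|\le\gamma_R(t)$ for $\|x\|\le R$, with $\gamma_R\in \mathrm L^1(I,\mathbb R^+)$, and that $\|h(q)\|\le\Phi_R$ for $\|q\|_\infty\le R$. If
\begin{equation}\label{small}
M(1+\mathcal K)\liminf_{R\to\infty}\frac{\Phi_R+\|H\|\,\|\gamma_R\|_{\mathrm L^1}}{R}<1,
\end{equation}
then \eqref{PC} is finite-approximately controllable on $I$.
\end{theorem}

\begin{proof}
Consider the tube $(R,\gamma_R,\Phi_R)$. Given $z$ and $f$, put $p=\Gamma(z,f,0)$. Choose $u$ with $\|Lu(a)+p(a)-\tilde q\|<\eps$ and $\|Lu\|_\infty\le\mathcal K\|\tilde q-p(a)\|+1$. Then
\[
\|p+Lu\|_\infty\le M(1+\mathcal K)\big(\|q_0\|+\Phi_R+\|H\|\|\gamma_R\|_{\mathrm L^1}\big)+\mathcal K\|\tilde q\|+1.
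\]
By \eqref{small}, the right side is less than $R-1$ for a suitable $R$. Theorem \ref{tube} applies.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 4.7]{JAM}, the space $\V$ is reflexive, $\mathcal K(a)\le C_0$, and the lower limit in \eqref{small} is zero. That theorem is therefore a special case of Theorem \ref{T1}. In \cite[Examples 5.2 and 5.3]{JAM}, the operator $B$ has dense range and $h$ is unbounded, with $\Phi_R=CR^{1/2}$. Lemma \ref{RK}(b) and Theorem \ref{T1} cover these examples directly.
\end{remark}

\subsection{The overshoot is not bounded}
\begin{theorem}\label{T2}
Let $0<\theta<1$.
\begin{itemize}
\item[(a)] If $\theta(1+\sigma_1(a))<1$ and \textup{(P$_\theta$)} holds, then \eqref{PC} is finite-approximately controllable on $I$.
\item[(b)] If $\theta(1+\sigma_0(a))>1$, there is a continuous single-valued $h$ satisfying \textup{(H)} and \textup{(P$_\theta$)} with the following property. For $\F=0$ and $q_0=0$, every control has a mild solution, and every mild solution satisfies $\|q(a)\|\ge1$.
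\end{itemize}
Consequently, $(1+\sigma_1(a))^{-1}\le\theta_*(a)\le(1+\sigma_0(a))^{-1}$.
\end{theorem}

\begin{proof}
\step{I}{Proof of \textup{(a)}.}
Choose $b>\theta$ and $\sigma>\sigma_1(a)$ with $b(1+\sigma)<1$. Fix $q_0,\tilde q,\eps$. For $R\ge1$, consider the tube $(R,\gamma+cR^\theta,c(1+R^\theta))$ and put $\delta=R^{-b}$. Given $z$ and $f$, let $p=\Gamma(z,f,0)$ and $x=\tilde q-p(a)$. Then $\|p\|_\infty\le CR^\theta$.

Write $[y]_\delta=\|y-\Sg(\delta)y\|+\delta\|\Sg(\delta)y\|_1$. By \eqref{Sest}, $[y]_\delta\le C\min\{\|y\|,\delta\|y\|_1\}$, so $[\tilde q]_\delta\to0$ by density. With \eqref{Rest} we obtain
\[
[x]_\delta\le[\tilde q]_\delta+C\delta R^\theta+C\int_0^a\min\{1,\delta/s\}\big(\gamma(a-s)+cR^\theta\big)\,ds.
\]
The right side does not depend on $z$ or $f$. It tends to $0$ as $R\to\infty$, by dominated convergence and because $R^{\theta-b}\log R\to0$. So, for large $R$, we have $\|x-\Sg(\delta)x\|<\eps/2$ and $\|\Sg(\delta)x\|_1\le R^b$. By the definition of $\sigma_1$, along some sequence $R\to\infty$,
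\[
K_a(x,\eps)\le R^bK_1\big(a,\tfrac\eps2R^{-b}\big)\le(2/\eps)^\sigma R^{b(1+\sigma)}=o(R).
\]
The tube is therefore admissible for some $R$, and Theorem \ref{tube} applies.

\step{II}{A path of initial data that cannot be cancelled.}
Assume $\theta(1+\sigma_0(a))>1$. The sets
\[
\mathcal C_n=\{z\in\V:K_a(\R(a)z,1)<2^n\}
\]
are convex symmetric neighbourhoods of $0$, increasing with $n$. Let $p_n$ be their Minkowski seminorms. There is $n_0$ such that, for all $n\ge n_0$,
\begin{equation}\label{n0}
2^{n\theta}K_0(a,2^{-n\theta})>2^n,\qquad4M\,2^{(n+1)\theta}<2^{n-1}.
\end{equation}
The first inequality gives $z_n\notin\mathcal C_n$ with $\|z_n\|\le2^{n\theta}$. Hence $p_n(z_n)\ge1$ and $p_n(z_{n+1})\ge1$.

We fix the signs inductively. Given $z_n$, take a linear functional $\ell_n$ with $|\ell_n|\le p_n$ and $\ell_n(z_n)=p_n(z_n)$, and choose the sign of $z_{n+1}$ so that $\ell_n(z_{n+1})\ge0$. For $z=(1-t)z_n+tz_{n+1}$ with $0\le t\le1$, we get
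\[
(1-t)p_n(z_n)\le\ell_n(z)\le p_n(z),\qquad tp_n(z_{n+1})\le p_n(z)+(1-t)p_n(z_n)\le2p_n(z).
\]
Adding these gives $p_n(z)\ge1/3$. Thus the segment $[4z_n,4z_{n+1}]$ does not meet $\mathcal C_n$.

\step{III}{Proof of \textup{(b)}.}
Let $\psi:[0,\infty)\to\V$ take the value $4z_n$ at $2^{n-2}$ for $n\ge n_0$, be affine between these points, and be constant on $[0,2^{n_0-2}]$. Then $h(q)=\{\psi(\|q\|_\infty)\}$ is continuous and satisfies (H) and (P$_\theta$). For each $u$, the continuous function $R\mapsto\|\R(\cdot)\psi(R)+Lu\|_\infty-R$ is nonnegative at $0$ and negative for large $R$. Any of its zeros gives a mild solution.

Let $q=\R(\cdot)z+Lu$ be a mild solution, so that $z=\psi(\|q\|_\infty)$. There is $n\ge n_0$ with $\|q\|_\infty\le2^{n-1}$ and $z\in[4z_n,4z_{n+1}]$. By \eqref{n0}, $\|Lu\|_\infty\le\|q\|_\infty+M\|z\|<2^n$. If $\|q(a)\|<1$, the control $-u$ would show that $z\in\mathcal C_n$, contradicting STEP-II.
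\end{proof}

\subsection{The kernels are scalar}
We now assume:
\begin{itemize}
\item[(K)] $N(t)=n(t)$ and $G(t)=g_0(t)+g_1(t)\A$, where $n,g_0,g_1$ are real functions whose Laplace transforms extend holomorphically to $\Lambda$ and tend to $0$ at infinity.
\end{itemize}
Then
\begin{equation}\label{mu}
\mathcal F=\phi\,(\mu-\A)^{-1},\qquad\phi=(1+\widehat g_1)^{-1},\qquad\mu=\phi\,(\lambda+\lambda\widehat n-\widehat g_0).
\end{equation}
Since $\mu/\lambda\to1$, we may assume that $\mu(\lambda)\in\Lambda$ and $|\mu(\lambda)|\ge|\lambda|/2$ on $\Lambda_r$. We say that the memory has \emph{order} $j=1$ if $\widehat g_1\not\equiv0$, and order $j=2$ if $\widehat g_1\equiv0$ and $\mu-\lambda$ is not constant. In these two cases we call it \emph{nondegenerate}. In the remaining case $\R(t)=e^{-ct}\Sg(t)$ for a constant $c$.

The next proof expands $\R$ in inverse powers of the operator. Such expansions were developed for heat equations with memory by Wang, Zhang and Zuazua \cite{WZZ}.

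\begin{lemma}\label{range}
Assume \textup{(K)} with memory of order $j$. For all but countably many $t>0$, the operator $\R(t)$ is an isomorphism of $\V$ onto $\mathscr D(\A^j)$.
\end{lemma}

\begin{proof}
We first note that a scalar function $\varphi$ with $\varphi^\vee\equiv0$ is a polynomial. Indeed, for large $l$ the function $P=(\lambda^{-l}\varphi)^\vee$ satisfies $P^{(l)}=0$, and $\varphi=\lambda^l\widehat P$.

The operator $T=(1-\A)^{-1}$ is compact, and the resolvent identity gives
\[
\mathcal F=\phi T+(1-\mu)T\mathcal F=\phi T+\phi(1-\mu)T^2+(1-\mu)^2T^2\mathcal F.
\]
If $j=2$, then $\phi=1$ and $\phi^\vee=0$. So in both cases
\[
\R(t)=T^j\big(c_j(t)+E_j(t)\big),\qquad c_j=\big(\phi(1-\mu)^{j-1}\big)^\vee,\qquad E_j=\big((1-\mu)^j\mathcal F\big)^\vee,
\]
and $E_j(t)$ is compact. Since $\phi\to1$ and $\mu/\lambda\to1$, the definition of $j$ shows that $\phi(1-\mu)^{j-1}$ is not a polynomial. Hence the analytic function $c_j$ has at most countably many zeros.

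Suppose $c_j(t)\ne0$. Then $c_j(t)+E_j(t)$ is a Fredholm operator of index zero with the same kernel as $\R(t)$. This kernel is finite-dimensional and invariant under $T$. If it is nonzero, it contains an eigenvector $v$ of $\A$, say $\A v=\alpha v$. Now $\R(t)v=r_\alpha(t)v$, where $r_\alpha=(\phi/(\mu-\alpha))^\vee$ is analytic and $r_\alpha(0^+)=1$. There are countably many eigenvalues $\alpha$, and each $r_\alpha$ has countably many zeros. For $t$ outside the zeros of $c_j$ and of all the $r_\alpha$, the operator $c_j(t)+E_j(t)$ is invertible.
\end{proof}

\begin{theorem}\label{T3}
Assume \textup{(K)} with memory of order $j$. For all but countably many $a>0$,
\[
1+\sigma_0(a)\le1+\sigma_1(a)\le j\,(1+\sigma_0(a)),\qquad
\frac1{j\,(1+\sigma_0(a))}\le\theta_*(a)\le\frac1{1+\sigma_0(a)}.
\]
In particular, if $j=1$, then $\theta_*(a)=(1+\sigma_0(a))^{-1}=(1+\sigma_1(a))^{-1}$ for these $a$.
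\end{theorem}

\begin{proof}
By \eqref{Rest} and scaling, $\sigma_0(a)\le\sigma_1(a)$. Take $a$ as in Lemma \ref{range}, and let $\|x\|_1\le1$ and $0<\delta\le1$. By \eqref{Sest} and that lemma, $\|x-\Sg(\delta)x\|\le C\delta$ and $\Sg(\delta)x=\R(a)y$ with $\|y\|\le C\delta^{1-j}$. Therefore
\[
K_1(a,2C\delta)\le C\delta^{1-j}K_0(a,\delta^j),
\]
which gives $\sigma_1(a)\le j-1+j\sigma_0(a)$. Now apply Theorem \ref{T2}.
\end{proof}

\subsection{The family $\R(\cdot)$ is a semigroup}
Without memory, one can have $\sigma_1=\infty$ and $\sigma_0=0$, and then Theorem \ref{T2} gives no information. We treat this situation under the following assumption.
\begin{itemize}
\item[(S)] $\R(t)=e^{-tA}$ is an analytic semigroup of angle $\pi/2$. That is, for each $\eta>0$ there are $\omega_\eta\ge0$ and $C_\eta$ such that $\|(\zeta-A)^{-1}\|\le C_\eta/|\zeta+\omega_\eta|$ whenever $|\operatorname{Im}\zeta|>\eta(\operatorname{Re}\zeta+\omega_\eta)$.
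\end{itemize}
For example, (S) holds if $N=G=0$ and $\A$ is self-adjoint in a Hilbert space. For $\nu>0$, put
\[
w(t)=e^{\nu(a-t)^2}.
\]

\begin{lemma}\label{green}
Assume \textup{(S)} and let $0<b_0<b_1$. There are $C$ and $\nu_0$ such that, for each $\nu\ge\nu_0$, some norm continuous $W:I\to\mathcal L(\V)$ makes the kernel $\mathcal G(t,s)=\mathbf 1_{s<t}\R(t-s)-\R(t)W(s)$ satisfy
\[
\|\mathcal G(t,s)\|\le C\,w(t)^{b_1}w(s)^{-b_0},\qquad s,t\in I.
\]
\end{lemma}

\begin{proof}
\step{I}{Construction of $W$.}
Put
\[
\delta=\frac{b_1-b_0}{b_1+b_0},\qquad m=\sqrt{(b_0+b_1)\nu},\qquad\eta=\sqrt{\delta/150},\qquad\Sigma=\{\zeta=x+iy:|y|<\eta(x+1)\}.
\]
Apply (S) with $\eta/2$. If $m>2\omega_{\eta/2}$, the spectrum of $A/m$ lies in $\Sigma$, and $\|(\zeta-A/m)^{-1}\|\le C/(1+|\zeta|)$ on $\partial\Sigma$ with $C$ independent of $m$. For entire functions $\varphi$ that decay exponentially in $\overline\Sigma$, the Dunford calculus
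\begin{equation}\label{dun}
\varphi(A/m)=\frac1{2\pi i}\int_{\partial\Sigma}\varphi(\zeta)(\zeta-A/m)^{-1}d\zeta
\end{equation}
is multiplicative and sends $e^{-mt\zeta}$ to $\R(t)$ for $t>0$; see \cite[Chapters 2 and 3]{Haase}. Functions that are real on $\mathbb R$ give operators on the real space $\V$.

For $s,t\in I$, write $\alpha=m(a-t)$, $\beta=m(a-s)$ and $d=\alpha-\beta$. Define
\[
\chi_\beta(\zeta)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\beta e^{-(\zeta-\xi)^2/2}d\xi,\qquad\text{so that}\qquad1-\chi_\beta(\zeta)=\frac1{\sqrt{2\pi}}\int_\beta^\infty e^{-(\zeta-\xi)^2/2}d\xi.
\]
For $x\ge\beta$, the Gaussian tail bound gives $|\chi_\beta(\zeta)|\le e^{y^2/2-(x-\beta)^2/2}$. Hence
\begin{equation}\label{tail}
|e^{d\zeta}\chi_\beta(\zeta)|\le\exp\big(\tfrac12y^2+\alpha x-\tfrac12x^2-\tfrac12\beta^2\big),\qquad x\ge\beta.
\end{equation}
So $W(s)=(e^{ms\zeta}\chi_\beta)(A/m)$ is well defined and norm continuous in $s$. Moreover $\mathcal G(t,s)=\varphi(A/m)$, where
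\[
\varphi=-e^{d\zeta}\chi_\beta\quad\text{if }d\ge0,\qquad\varphi=e^{d\zeta}(1-\chi_\beta)\quad\text{if }d<0.
\]
We must bound this operator by $CE$, where
\[
E=w(t)^{b_1}w(s)^{-b_0}=e^{(\alpha^2-\beta^2)/2}\,e^{\delta(\alpha^2+\beta^2)/2}.
\]
We split the contour in \eqref{dun} at $x=X:=4(\alpha+\beta+1)$.

\step{II}{The part $x\le X$.}
Completing the square gives
\[
\big|e^{d\zeta}e^{-(\zeta-\xi)^2/2}\big|=e^{y^2/2}\,e^{d\xi+d^2/2}\,e^{-(x-\xi-d)^2/2}.
\]
For either sign of $d$, we have $d\xi\le d\beta$ on the range of integration that defines $\varphi$. Since $d\beta+d^2/2=(\alpha^2-\beta^2)/2$, it follows that
\[
|\varphi(\zeta)|\le e^{y^2/2}e^{(\alpha^2-\beta^2)/2}.
\]
On this part of the contour $|y|\le5\eta(\alpha+\beta+1)$, so $y^2/2\le\delta(\alpha^2+\beta^2+1)/4$. Its length is at most $CX\le Ce^{\delta(\alpha^2+\beta^2)/4}$. Its contribution is therefore at most $CE$.

\step{III}{The part $x\ge X$.}
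Here $|y|\le x/2$ and $\alpha\le x/4$. By \eqref{tail}, $|e^{d\zeta}\chi_\beta|\le e^{-x^2/8}e^{-\beta^2/2}$, so this term contributes at most $CE$. This proves the estimate for $d\ge0$.

If $d<0$, the term $e^{d\zeta}$ remains. When $|d|X\ge1$, it contributes at most
\[
C\int_X^\infty e^{dx}\,\frac{dx}x\le Ce^{dX}\le Ce^{(\alpha^2-\beta^2)/2}\le CE.
\]
When $|d|X<1$, we have $\beta^2-\alpha^2<1/4$ and so $e^{\delta\beta^2}\le CE$. In this case we use the identity $\mathcal G(t,s)=\R(t-s)(1+\mathcal G(s,s))$. The estimate for $d=0$ gives $\|\mathcal G(t,s)\|\le M(1+Ce^{\delta\beta^2})\le CE$.
\end{proof}

\begin{theorem}\label{T4}
Assume \textup{(S)} and \textup{(P$_\theta$)}. If
\[
\theta\,(1+\sigma_0(\tau))<(1-\tau/a)^2\quad\text{for some }\tau\in(0,a),
\]
then \eqref{PC} is finite-approximately controllable on $[0,a]$.
\end{theorem}

\begin{proof}
\step{I}{Choice of the tube.}
Choose $\theta<b_0<b_1<b_2$ and $\sigma>\sigma_0(\tau)$ with $b_2(1+\sigma)<(1-\tau/a)^2$. In particular, $b_2<1$. Put $w_0=w(0)$, so that $w(\tau)=w_0^{(1-\tau/a)^2}$. We let $\nu\to\infty$ along a sequence for which
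\begin{equation}\label{seq}
K_0(\tau,w_0^{-b_2})<w_0^{b_2\sigma}.
\end{equation}

Fix $q_0,\tilde q,\eps$. The range of $\R(a)$ is dense. Indeed, a functional that annihilates it annihilates the range of $\R(t)$ for $t\ge a$, hence for all $t>0$ by analyticity, and so it is zero. Choose $x_1$ with $\|\R(a)x_1-\tilde q\|<\eps/2$, and put $D=M\|x_1\|+2$. Since $w\ge1$, the triple
\[
\rho=Dw,\qquad\tilde\gamma=(\gamma+cD^\theta)w^\theta,\qquad\Phi=c(1+D^\theta w_0^\theta)
\]
is a tube. Let $\|z\|\le\Phi$ and $f\in Q_{\tilde\gamma}$. All the estimates below are uniform in $z$ and $f$.

\step{II}{An uncontrolled trajectory with a different initial datum.}
With $W$ from Lemma \ref{green}, define
\[
p_0=x_1-\int_0^aW(s)Hf(s)\,ds,\qquad p=\R(\cdot)p_0+\Theta f.
\]
Then $p(t)-\R(t)x_1=\int_0^a\mathcal G(t,s)Hf(s)\,ds$, and therefore
\begin{equation}\label{pest}
\|p(t)-\R(t)x_1\|\le\kappa_\nu\,w(t)^{b_1},\qquad\kappa_\nu=C\|H\|\int_0^a(\gamma+cD^\theta)\,w^{\theta-b_0}\,ds.
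\end{equation}
Since $\theta<b_0$, dominated convergence gives $\kappa_\nu\to0$. By \eqref{pest} at $t=0$ and the inequality $\theta<b_1$, the vector $v=p_0-q_0-z$ satisfies $\|v\|\le w_0^{b_1}$ for large $\nu$.

\step{III}{The control.}
By \eqref{seq} and scaling, there is a control $u$ on $[0,\tau]$ with
\[
\|Lu(\tau)-\R(\tau)v\|<w_0^{b_1-b_2},\qquad\max_{[0,\tau]}\|Lu\|\le w_0^{b_2(1+\sigma)}.
\]
Extend $u$ by zero, and let $q=\Gamma(z,f,u)$. Then $q-p=Lu-\R(\cdot)v$. For $t\le\tau$ we have $w(t)\ge w(\tau)$ and
\[
\|q(t)-p(t)\|\le(1+M)\,w_0^{b_2(1+\sigma)}=o(w(\tau)).
\]
For $t\ge\tau$, the semigroup law gives
\[
\|q(t)-p(t)\|=\big\|\R(t-\tau)\big(q(\tau)-p(\tau)\big)\big\|\le Mw_0^{b_1-b_2}=o(1).
\]
Together with \eqref{pest}, these bounds show that, for large $\nu$ in our sequence,
\[
\|q(t)-\R(t)x_1\|<\min\{1,\eps/2\}\,w(t),\qquad t\in I.
\]
Hence $\|q(t)\|<(D-1)w(t)\le\rho(t)-1$. Since $w(a)=1$, we also get $\|q(a)-\tilde q\|<\eps$. The tube is admissible, and Theorem \ref{tube} applies.
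\end{proof}

\begin{corollary}\label{C}
Under \textup{(S)}, the following are equivalent.
\begin{itemize}
\item[(i)] $\sigma_0(\tau)=0$ for every $\tau>0$.
\item[(ii)] For every $a>0$ and $\theta\in(0,1)$, problem \eqref{PC} is finite-approximately controllable on $[0,a]$ for all data satisfying \textup{(F1)}, \textup{(H)} and \textup{(P$_\theta$)}.
\item[(iii)] $\inf_{a>0}\theta_*(a)>0$.
\end{itemize}
They hold if the linear system is null controllable in every positive time.
\end{corollary}

\begin{proof}
Theorem \ref{T4} with small $\tau$ shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). By Theorem \ref{T2}, $\sigma_0$ is bounded on $(0,\infty)$. Let $\|x\|\le1$ and $\eps<1$, with $K_0(\tau,\eps)<\infty$. First approximate $\R(\tau)x$ on $[0,\tau]$, leaving an error $y$ with $\|y\|<\eps$. Then approximate $\R(\tau)y$ to within $\eps^2$ on $[\tau,2\tau]$. Joining the two controls gives
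\[
K_0(2\tau,\eps^2)\le C_\tau\big(K_0(\tau,\eps)+1\big).
\]
Thus $\sigma_0(2\tau)\le\sigma_0(\tau)/2$. It follows that $\sigma_0(\tau)\le2^{-k}\sigma_0(2^{-k}\tau)\to0$, which is (i).

Finally, suppose that every $\R(\tau)x$ has the form $Lu(\tau)$. Apply the closed graph theorem to the map sending $x$ to the class of $u$ modulo $\{u:Lu(\tau)=0\}$. It shows that one can choose $\|u\|_{\mathrm L^2}\le C\|x\|$. So $K_0(\tau,\cdot)$ is bounded and $\sigma_0(\tau)=0$.
\end{proof}

\section{Applications}\label{sec5}
Both examples satisfy (K). For $\alpha\ge1$, put $e_\alpha=((\mu+\alpha)^{-1})^\vee$. On $\Lambda_r$ we have $|\mu+\alpha|\ge C^{-1}(|\lambda|+\alpha)\ge C^{-1}|\lambda|^{1-s}\alpha^s$. So \eqref{inv} gives
\begin{equation}\label{ea}
\|e_\alpha\|_{\mathrm L^1(I)}\le C_s\,\alpha^{-s},\qquad0<s<1.
\end{equation}

\begin{ex}[Localized control]
Let $\Omega\subset\mathbb R^d$ be a bounded connected smooth domain, and let $\omega\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline\omega\ne\emptyset$. For $1<p<\infty$, take $\V=\mathrm L^p(\Omega)$ and $\U=\mathrm L^p(\omega)$. Let $B$ be extension by zero and $\A$ the Dirichlet Laplacian. We claim the following.
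\begin{itemize}
\item[(a)] If $N=G=0$, then \eqref{PC} is finite-approximately controllable in every time under (P$_\theta$), for every $\theta<1$.
\item[(b)] For all kernels satisfying (K), including zero kernels, the linear system is approximately controllable and $\sigma_1(a)=\infty$. In particular, (R) fails for $p=2$.
\item[(c)] For nondegenerate memory, $\theta_*(a)=0$ for all but countably many $a$.
\end{itemize}
Part (a) allows potentials that are nonlocal in space, such as $\F(x)=(1+\|x\|)^\theta|\langle y^*,x\rangle|$ with any $y^*\in\V^*$. Part (c) includes the kernels of \cite[Example 5.3]{JAM}, where the control acts on the whole domain.

\smallskip\noindent\emph{Proof of} (a). The heat semigroup is compact and analytic of angle $\pi/2$ on $\mathrm L^p(\Omega)$ \cite{Ouh}. It maps $\mathrm L^p$ into $\mathrm L^2$ at positive times. Every $\mathrm L^2$ datum can be steered to zero in any time by a bounded control supported in $\omega$ \cite[Section 3]{FZ}. Corollary \ref{C} applies.

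\smallskip\noindent\emph{Proof of} (b). If $y^*$ annihilates every $Lu(a)$, then $\langle y^*,\R(t)Bv\rangle=0$ for all $v$ and, by analyticity, all $t>0$. By \eqref{mu}, $\langle y^*,(\mu-\A)^{-1}Bv\rangle=0$ for all large real $\mu$. Hence $\langle y^*,\Sg(t)Bv\rangle=0$ for $t>0$, and (a) with zero nonlinear terms gives $y^*=0$.

Now let $q=Lu$, $k\ge1$ and $v\in \mathrm C_c^\infty(\Omega\setminus\overline\omega)$. Extending $u$ by zero, we have $(\mu-\Delta)\widehat q=\phi B\widehat u$. So $(\mu+k^2)\langle\widehat q,v\rangle=\langle\widehat q,(\Delta+k^2)v\rangle$, that is,
\begin{equation}\label{iter}
\langle q,v\rangle=e_{k^2}*\langle q,(\Delta+k^2)v\rangle.
\end{equation}
Fix a nonzero $\varphi\in \mathrm C_c^\infty(\Omega\setminus\overline\omega)$ and put $v_k(\xi)=\varphi(\xi)\sin(k\xi_1)$. Then $\|(\Delta+k^2)^lv_k\|_{\mathrm L^\infty}\le C_lk^l$. Applying \eqref{iter} $l$ times, and \eqref{ea} with $s=3/4$, gives
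\[
|\langle Lu(a),v_k\rangle|\le C_l\,k^{-l/2}\|Lu\|_\infty.
\]
For large real $k$ we have $\|v_k\|_1\le Ck^2$ in the graph norm, $\|v_k\|_{\V^*}\le C$ and $\langle v_k,v_k\rangle\ge C^{-1}$. Taking the target $v_k/(Ck^2)$, we find positive constants $c'$ and $c_l$ with $K_1(a,c'k^{-2})\ge c_lk^{l/2-2}$. As $l$ is arbitrary, $\sigma_1(a)=\infty$. Hence $\mathcal K(a)=\infty$, and Lemma \ref{RK}(a) rules out (R).

\smallskip\noindent\emph{Proof of} (c). By (b) and Theorem \ref{T3}, $\sigma_0(a)=\infty$ and $\theta_*(a)=0$ outside a countable set of times.
\end{ex}

\begin{ex}[Intermediate exponents]
Let $D=-\partial_\xi^2$ on $\U=\mathrm L^2(0,\pi)$ with Dirichlet conditions, and let $v_k$ be its normalized eigenfunctions. For $\beta\ge0$, take
\[
\V=\U\times\U,\qquad\A(x_1,x_2)=(-Dx_1,\,-Dx_2+D^{-\beta}x_1),\qquad Bu=(u,0).
\]
The triangular form of the resolvent gives (A1) and (A3). We show that $\sigma_1(a)=\beta$ for all $a$ and all kernels satisfying (K). For memory of order one, such as $G(t)=e^{-t}\A$, Theorem \ref{T3} then yields
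\[
\theta_*(a)=\frac1{1+\beta}\qquad\text{for all but countably many }a.
\]
Thus every exponent in $(0,1]$ occurs.

By \eqref{mu}, the components of $Lu=(q_1,q_2)$ satisfy
\[
(\mu+D)\widehat q_1=\phi\,\widehat u,\qquad(\mu+D)\widehat q_2=D^{-\beta}\widehat q_1.
\]
By \eqref{ea}, $|\langle q_2(a),v_k\rangle|\le C_sk^{-2\beta-2s}\|Lu\|_\infty$. Take the target $(0,v_k)/(2k^2)$ with $k=\lfloor(4\eps)^{-1/2}\rfloor$. This gives $K_1(a,\eps)\ge c_sk^{2\beta+2s-2}$. Letting $s\to1$, we get $\sigma_1(a)\ge\beta$.

For the reverse inequality, note that $q_1=t^lv_k$, with $l\ge2$, is produced by the bounded control $(\phi^{-1}(\mu+k^2)\,l!\,\lambda^{-l-1})^\vee v_k$. So the attainable $q_1$ are dense among the continuous functions that vanish at $0$. Moreover, by \eqref{inv}, $q_2$ is the convolution of $q_1$ with a bounded kernel.

Let $\|(x_1,x_2)\|_1\le1$ and $\eps<1$. Truncating the sine series of $x_2$ gives $y$ with $\|y-x_2\|<\eps/2$ and $\|D^{1+\beta}y\|\le C\eps^{-\beta}$. With $\psi=(2\mu\lambda^{-3})^\vee=O(t)$, the function
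\[
q_1(t)=a^{-2}D^\beta\big(\psi(t)+t^2D\big)y\qquad\text{gives}\qquad q_2(t)=(t/a)^2y.
\]
On a short final interval, replace $q_1$ by the affine function that joins it to $x_1$. This changes $q_2$ by as little as we please. By density, $K_1(a,\eps)\le C\eps^{-\beta}$, so $\sigma_1(a)\le\beta$.
\end{ex}

\section{Conclusion and Future Work}
The overshoot of the linear system determines which power growth preserves approximate controllability in two settings. The first is scalar memory in the principal part, outside a countable set of times. The second is analytic semigroups of angle $\pi/2$, when all times are considered together. Our results leave open the borderline case $\theta=\theta_*(a)$, the factor $2$ for memory of order two, and the critical exponent for bounded $h$. We also do not know whether Corollary \ref{C} holds for semigroups of smaller angle.

\begin{thebibliography}{99}
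\bibitem{BH} U. Biccari and V. Hern\'andez-Santamar\'ia, Null controllability of linear and semilinear nonlocal heat equations with integral kernel, arXiv:1711.04690.
\bibitem{Bro} F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, \emph{Math. Ann.} 177 (1968), 283--301.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{DHH} J. P. C. dos Santos, H. Henr\'iquez and E. Hern\'andez, Existence results for neutral integro-differential equations with unbounded delay, \emph{J. Integral Equations Appl.} 23 (2011), 289--330.
\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 125 (1995), 31--61.
\bibitem{FLZ} E. Fern\'andez-Cara, Q. L\"u and E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, \emph{SIAM J. Control Optim.} 54 (2016), 2009--2019.
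\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.
\bibitem{Gli} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.
\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 288--300.
\bibitem{Haase} M. Haase, \emph{The Functional Calculus for Sectorial Operators}, Birkh\"auser, 2006.
\bibitem{HaP} A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, arXiv:1404.2745.
\bibitem{HP} H. R. Henr\'iquez and M. F. Pinaud, Controllability of time-varying lumped semilinear systems, arXiv:2608.31131.
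\bibitem{JAM} J. Jindal, S. Arora and M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv:2610.33634.
\bibitem{KDP} B. Kumbhakar, Deeksha and D. N. Pandey, Approximate controllability of fractional hemivariational inequalities in Banach spaces, arXiv:2408.05536.
\bibitem{LP} M. Lees and M. H. Protter, Unique continuation for parabolic differential equations and inequalities, \emph{Duke Math. J.} 28 (1961), 369--382.
\bibitem{Mah} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} 42 (2003), 1604--1622.
\bibitem{MOS} S. Mig\'orski, A. Ochal and M. Sofonea, \emph{Nonlinear Inclusions and Hemivariational Inequalities}, Springer, 2013.
\bibitem{NS} K. Naito and T. I. Seidman, Invariance of the approximately reachable set under nonlinear perturbations, \emph{SIAM J. Control Optim.} 29 (1991), 731--750.
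\bibitem{Ouh} E.-M. Ouhabaz, Gaussian estimates and holomorphy of semigroups, \emph{Proc. Amer. Math. Soc.} 123 (1995), 1465--1474.
\bibitem{PH} M. F. Pinaud and H. R. Henr\'iquez, Controllability of systems with a general nonlocal condition, \emph{J. Differential Equations} 269 (2020), 4609--4642.
\bibitem{Seid} T. I. Seidman, Invariance of the reachable set under nonlinear perturbations, \emph{SIAM J. Control Optim.} 25 (1987), 1173--1191.
\bibitem{WZZ} G. Wang, Y. Zhang and E. Zuazua, Flow decomposition for heat equations with memory, \emph{J. Math. Pures Appl.} 158 (2022), 183--215.
\bibitem{Zua} E. Zuazua, Finite dimensional null controllability for the semilinear heat equation, \emph{J. Math. Pures Appl.} 76 (1997), 237--264.
\end{thebibliography}
\end{document}
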